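# The risk-averse price cap in energy market games: an elementary derivation

Claude

*Autonomous unpublished manuscript*

**Abstract** Luna, Sagastizábal and Solodov proved that every variational equilibrium of their risk-averse energy market game solves a mixed complementarity problem, in which the price cap is rescaled by a worst-case probability density. In that result, the player representing the consumers measures risk by a convex combination of the mean and the Average Value-at-Risk. We give an elementary proof in the same generality: any probability space, decisions in $L_p$ with $1\le p<\infty$, and any price cap in the dual space. The density is built from the left and right derivatives of a convex function of one real variable. No separation theorem, subdifferential calculus or weak compactness is used. Neither is the dual representation of the risk measure, which comes out as a special case.

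## 1 Introduction

An energy market under uncertainty can be described by agents who react to prices, or by players who minimize costs and share the obligation of meeting demand. The first description gives a mixed complementarity problem (MCP), and the second a generalized Nash game. For risk-averse equilibrium models we refer to [3], [7], [8], [9].

The two descriptions are linked by the main theorem of Luna, Sagastizábal and Solodov [7, Theorem 7], where the consumers' risk measure combines the mean and the Average Value-at-Risk. At a variational equilibrium of the game, each agent hedges its cost and values its income by the mean. Prices are bounded by the regulator's cap times a density $x_0^*$ that solves a linear program. The difficulty is to find one density that both solves this program and makes the price cap complementary to the deficit.

The only proof of the theorem that we know in the literature is the original one, which uses convex analysis in $L_p$. It combines the subdifferential sum rule, the normal cone to the nonnegative functions, a chain rule from [15], inversion of subdifferentials by conjugacy, biconjugation, and the dual representation of the risk measure. A recent treatment of the chain rule for risk measures is [2]; it also rests on a separation theorem. One could use a minimax theorem instead, together with weak\* compactness and, again, the dual representation.

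In this work we dispense with all of these tools. The Average Value-at-Risk is a minimum over a scalar threshold $u$. Minimizing out the deficit in each scenario leaves a convex function of $u$ alone. At the optimal threshold, some mixture $g$ of its two one-sided derivatives has mean zero, and $x_0^*:=1-g$ is the density. A single change of variable then gives its bounds, its optimality and the price cap condition. The only facts used about integrals, beyond Hölder's inequality, are monotone and bounded convergence.

The ideas we combine are classical. Joint minimization over decision and threshold is due to Rockafellar and Uryasev [11]; see [1] for the piecewise linear form used below. The threshold is used to separate scenarios in [10], and more recently in [4]. The variable $g$ is a nonanticipativity multiplier in the sense of Rockafellar and Wets [12]. Our first two steps are easy cases, proved here directly, of interchanging expectation with minimization [14, Theorem 14.60] and with subdifferentiation [13]. Mixing two derivatives parallels the Neyman–Pearson argument for the dual representation in [5], and another elementary proof of that representation is in [6]. Our contribution is the resulting short, self-contained proof of the equilibrium theorem.

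We close with the notation. The probability space $(\Omega,\mathscr F,\mathbb P)$ is arbitrary, $p\in[1,\infty)$, and $1/p+1/p^*=1$. The Euclidean inner product is $\langle\cdot,\cdot\rangle$, orthogonality is denoted by $\perp$, and $\langle\pi,q\rangle_{\mathbb P}:=\mathbb E\langle\pi,q\rangle$. Vector inequalities are componentwise. Relations between random variables hold almost surely, and the argument $\omega$ is usually omitted.

## 2 A Market with Risk-Averse Agents

We recall the model of [7, Section 6].

### 2.1 Agents, Consumers, and Risk

Agent $i\in\{1,\dots,N\}$ chooses an investment $z^i\in\mathbb R^{n^i}$ and a random production $q^i\in L_p$ with $(z^i,q^i(\omega))\in X^i(\omega)$. It supplies $S^iq^i$, where $S^i$ is a matrix with $m$ rows. It pays $I^i(z^i)$ for the investment, and evaluates its random operating cost $c^i(q^i)$ by a risk measure $\rho^i$. We only need the resulting objective to be well defined. The convexity, continuity and constraint qualification assumptions that [7] places on these data will not be used.

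Player $0$ represents the consumers and chooses a deficit $0\le q^0\in L_p$. The demand $D\in L_p$ and the price cap $PC\in L_{p^*}$ take values in $\mathbb R^m$. For $\kappa_0\in[0,1]$ and $\varepsilon_0\in(0,1)$, this player evaluates a loss $Y\in L_1$ by

$$\rho^0(Y):=(1-\kappa_0)\,\mathbb E[Y]+\kappa_0\min_{u\in\mathbb R}\Big\{u+\frac1{\varepsilon_0}\mathbb E\big[\max\{Y-u,0\}\big]\Big\}.$$

This is the normalization of formulas (32) and (43) in [7]. The definition of the Average Value-at-Risk printed there has $1-\varepsilon$ in the denominator; for that convention, replace $\varepsilon_0$ by $1-\varepsilon_0$ throughout.

Setting

$$a:=1-\kappa_0,\qquad b:=1-\kappa_0+\kappa_0/\varepsilon_0,\qquad \varphi(s):=\max\{as,bs\},$$

we have $0\le a\le1\le b$ and

$$\rho^0(Y)=\min_{u\in\mathbb R}\big\{u+\mathbb E\,\varphi(Y-u)\big\}.\tag{1}$$

The minimum is attained. Indeed, the function in braces is constant if $\kappa_0=0$. Otherwise $a<1<b$, and the function is continuous and bounded below by $u+\varphi(\mathbb E[Y]-u)$, which tends to $+\infty$ with $|u|$.

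Finally, let

$$X^*:=\{x\in L_\infty:\ a\le x\le b,\ \ \mathbb E[x]=1\}.$$

### 2.2 The Game and Its Variational Equilibria

In the game, agent $i$ minimizes $I^i(z^i)+\rho^i(c^i(q^i))$ and player $0$ minimizes $\rho^0(\langle PC,q^0-D\rangle)$. Each player is subject to its own constraints and to the shared constraint

$$\sum_{i=1}^N S^iq^i+q^0=D.\tag{2}$$

Relaxing (2) with a multiplier $\bar\pi$ adds $\langle\bar\pi,D-q^0-\sum_iS^iq^i\rangle_{\mathbb P}$ to each objective. Up to constants, the relaxed problems are

$$\textbf{Agents}\qquad\begin{cases}\min\ I^i(z^i)+\rho^i\big(c^i(q^i)\big)-\langle\bar\pi,S^iq^i\rangle_{\mathbb P}\\ \text{s.t.}\ \ (z^i,q^i(\omega))\in X^i(\omega)\quad\text{a.e. }\omega,\end{cases}\tag{3}$$

$$\textbf{Consumers}\qquad\min_{0\le q^0\in L_p}\ \rho^0\big(\langle PC,q^0-D\rangle\big)-\langle\bar\pi,q^0\rangle_{\mathbb P}.\tag{4}$$

**Definition 1 (Variational Equilibrium, [7, Definition 5]).** A point $\bar{\mathfrak p}=\big((\bar z^i)_{i=1}^N,(\bar q^i)_{i=1}^N,\bar q^0\big)$ satisfying (2) is a *variational equilibrium* with multiplier $\bar\pi\in L_{p^*}$ if each $(\bar z^i,\bar q^i)$ solves (3) and $\bar q^0$ solves (4).

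Such a point also solves the players' original problems, because (2) makes each player's price term constant once the other decisions are fixed.

## 3 From the Game to the Complementarity Problem

### 3.1 The Consumers' Problem: One Scenario at a Time

All the work is in the next result. Problem (4) is the case $W=-\langle PC,D\rangle$.

**Proposition 2 (Construction of the Density).** *Let $W\in L_1$ and $PC,\bar\pi\in L_{p^*}$, and let $\rho^0$ be given by* (1)*. Suppose that $\bar q$ minimizes*

$$\rho^0\big(W+\langle PC,q\rangle\big)-\langle\bar\pi,q\rangle_{\mathbb P}\quad\text{over }\ 0\le q\in L_p,$$

*and put $\bar Y:=W+\langle PC,\bar q\rangle$. Then there is $x\in X^*$ such that*

$$0\le\bar q\perp x\,PC-\bar\pi\ge0\qquad\text{and}\qquad\mathbb E[x\bar Y]=\max_{y\in X^*}\mathbb E[y\bar Y]=\rho^0(\bar Y).$$

*Proof.* In each scenario define, for $q\in\mathbb R^m_{\ge0}$ and $u\in\mathbb R$,

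$$f(q,u):=u+\varphi\big(W+\langle PC,q\rangle-u\big)-\langle\bar\pi,q\rangle,\qquad v(u):=\inf_{q\in\mathbb R^m_{\ge0}}f(q,u).$$

Let $\bar u$ attain the minimum in (1) for $\bar Y$. By (1) and the optimality of $\bar q$,

$$\mathbb Ef(q,u)\ge\mathbb Ef(\bar q,\bar u)\qquad\text{for all }0\le q\in L_p\text{ and }u\in\mathbb R.\tag{5}$$

*Step 1: minimize in each scenario.* Fix $u$, and let $r_1,r_2,\dots$ be dense in $\mathbb R^m_{\ge0}$. Let $q_n(\omega)$ be the first of $r_1,\dots,r_n$ at which $f(\cdot,u)$ is smallest. Then $q_n$ is a simple random vector, and the integrable variables $f(q_n,u)$ decrease to $v(u)$. By (5) and monotone convergence, $v(u)$ is integrable and $\mathbb Ev(u)\ge\mathbb Ef(\bar q,\bar u)$. Since $v(\bar u)\le f(\bar q,\bar u)$, we obtain

$$v(\bar u)=f(\bar q,\bar u)\ \text{ a.s.},\qquad\mathbb Ev(u)\ge\mathbb Ev(\bar u)\ \text{ for all }u.\tag{6}$$

Discard the null set on which the equality fails.

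*Step 2: mix the two slopes.* The function $f$ is convex in $(q,u)$ and $b$-Lipschitz in $u$, and $v(\bar u)$ is finite. Hence $v$ is finite, convex and $b$-Lipschitz in each scenario. Its one-sided derivatives

$$g_\pm:=\lim_{n\to\infty}\pm n\big(v(\bar u\pm1/n)-v(\bar u)\big)$$

satisfy $\mathbb E[g_-]\le0\le\mathbb E[g_+]$, by (6) and bounded convergence. Choose a constant $\theta\in[0,1]$ so that $g:=\theta g_-+(1-\theta)g_+$ has mean zero, and set $x:=1-g$. Then $\mathbb E[x]=1$. In each scenario $g$ lies between the two derivatives, so for all $q\in\mathbb R^m_{\ge0}$ and $u\in\mathbb R$,

$$f(q,u)-gu\ \ge\ v(u)-gu\ \ge\ v(\bar u)-g\bar u\ =\ f(\bar q,\bar u)-g\bar u.\tag{7}$$

*Step 3: change variable.* Replace the free variable $u$ by $s:=W+\langle PC,q\rangle-u$. Then

$$f(q,u)-gu=xW+\langle x\,PC-\bar\pi,\,q\rangle+\big(\varphi(s)-xs\big).$$

By (7), the second term is minimized over $\mathbb R^m_{\ge0}$ at $\bar q$, and the third is minimized over $\mathbb R$ at $\bar s:=\bar Y-\bar u$. Both terms are positively homogeneous, so both minima are zero.

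For the second term, this says that $0\le\bar q\perp x\,PC-\bar\pi\ge0$. For the third, it gives $\varphi(\bar s)=x\bar s$ and, taking $s=\pm1$, also $a\le x\le b$. Thus $x\in X^*$. Every $y\in X^*$ satisfies

$$\mathbb E[y\bar Y]=\bar u+\mathbb E[y\bar s]\le\bar u+\mathbb E\,\varphi(\bar s)=\rho^0(\bar Y),$$

with equality for $y=x$. □

### 3.2 The Equilibrium Theorem

We can now prove [7, Theorem 7]. As in that statement, the multipliers of the agents' own constraints are given, and the MCP contains each agent's problem through its Karush–Kuhn–Tucker (KKT) conditions.

**Theorem 3 (Variational Equilibria Solve the Risk-Averse MCP).** *In the setting of Section 2, let $\bar{\mathfrak p}$ be a variational equilibrium with multiplier $\bar\pi\in L_{p^*}$. Then the following holds.*

1. *Each $(\bar z^i,\bar q^i)$ solves* (3)*, and the coupling constraint* (2) *is satisfied.*
2. *The risk-averse price cap condition*

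$$0\le\bar q^0(\omega)\perp x_0^*(\omega)PC(\omega)-\bar\pi(\omega)\ge0\quad\text{a.e. }\omega\tag{8}$$

*is satisfied for some solution $x_0^*$ of*

$$\begin{cases}\displaystyle\min_x\ \sum_{i=1}^N\langle x\,PC,S^i\bar q^i\rangle_{\mathbb P}\\ \text{s.t.}\ \ \mathbb E[x]=1,\quad1-\kappa_0\le x\le1-\kappa_0+\kappa_0/\varepsilon_0.\end{cases}\tag{9}$$

*Moreover, let $\bar\mu=(\bar\mu^i)_{i=1}^N$ be $L_{p^*}$-multipliers of the agents' own constraints that accompany $\bar\pi$ in the game. Then $(\bar{\mathfrak p},\bar\mu,\bar\pi)$ solves the MCP formed by the KKT conditions of* (3)*, together with* (2)*,* (8) *and* (9)*.*

*Proof.* Item 1 is part of Definition 1. With the multiplier of (2) fixed at $\bar\pi$, the Lagrangian of agent $i$ in the game differs from that of (3) by the constant $\langle\bar\pi,D-\bar q^0-\sum_{k\ne i}S^k\bar q^k\rangle_{\mathbb P}$. The agent's own constraints are the same in both problems. Hence $(\bar z^i,\bar q^i,\bar\mu^i)$ satisfies the KKT conditions of (3).

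For item 2, recall that $\bar q^0$ solves (4), and apply Proposition 2 with $W=-\langle PC,D\rangle\in L_1$. This gives $x_0^*\in X^*$ that satisfies (8) and maximizes $\mathbb E[x\bar Y]$ over $X^*$. By (2),

$$\bar Y=\langle PC,\bar q^0-D\rangle=-\sum_{i=1}^N\langle PC,S^i\bar q^i\rangle,$$

so $x_0^*$ solves (9). □

The construction also shows how the cap is adjusted from one scenario to another.

**Remark 4 (Shape of the Cap).** Suppose that all components of $PC$ are positive, and let $W=-\langle PC,D\rangle$. Off the event $\{W=\bar u\}$, the density built above is

$$x_0^*=\begin{cases}b&\text{if }W>\bar u,\\ \max\{a,\ \bar\pi_1/PC_1,\dots,\bar\pi_m/PC_m\}&\text{if }W<\bar u.\end{cases}$$

In the first case $\bar s>0$, and $\varphi(\bar s)=x_0^*\bar s$ gives the value $b$. In the second, $x_0^*$ is at least the stated maximum, by (8) and the bound $x_0^*\ge a$. It equals $\bar\pi_k/PC_k$ if some $\bar q^0_k>0$. If $\bar q^0=0$, then $\bar s<0$ and it equals $a$.

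The converse of the theorem follows from the same proposition.

**Corollary 5 (From the MCP Back to the Game).** *In the setting of Section 2, if $\bar{\mathfrak p}$ and $\bar\pi\in L_{p^*}$ satisfy items 1 and 2 of Theorem 3, then $\bar{\mathfrak p}$ is a variational equilibrium with multiplier $\bar\pi$.*

*Proof.* We must show that $\bar q^0$ solves (4). Proposition 2, applied with both price vectors equal to zero, gives the dual representation $\rho^0(Y)=\max_{y\in X^*}\mathbb E[yY]$ for every $Y\in L_1$. Thus, for $0\le q\in L_p$,

$$\begin{aligned}\rho^0\big(\langle PC,q-D\rangle\big)-\langle\bar\pi,q\rangle_{\mathbb P}&\ge\langle x_0^*PC-\bar\pi,q\rangle_{\mathbb P}-\langle x_0^*PC,D\rangle_{\mathbb P}\\&\ge-\langle x_0^*PC,D\rangle_{\mathbb P}.\end{aligned}$$

At $q=\bar q^0$, the first inequality is an equality by (2) and (9), and the second by (8). □

Lastly, we recover [7, Corollary 8]. In the profit-based model of [3] and [7], agent $i$ minimizes $I^i(z^i)+\rho^i\big(c^i(q^i)-\langle\bar\pi,S^iq^i\rangle\big)$ under its own constraints, (2) holds, and $0\le q^0\perp PC-\bar\pi\ge0$.

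**Corollary 6 (The Risk-Neutral Case).** *If $\rho^i=\mathbb E$ for $i=1,\dots,N$ and $\kappa_0=0$, then the variational equilibria with their multipliers, the pairs satisfying items 1 and 2 of Theorem 3, and the solutions of the profit-based model all coincide.*

*Proof.* The first two sets coincide by Theorem 3 and Corollary 5. Since $X^*=\{1\}$, condition (8) is the unscaled price cap. Since the expectation is linear, (3) is the agent's problem in the profit-based model. □

## Concluding Remarks

In the consumers' problem, the scenarios interact only through the real number $u$. The multiplier that decouples them can therefore be found by interpolating between two derivatives, even when $\Omega$ is infinite.

The argument relies on the form (1) of the consumers' risk measure, which is the case treated in [7, Theorem 7]. We make no claim for a general coherent $\rho^0$, where such a threshold need not be available. Like the original theorem, our results describe equilibria and do not assert that one exists.
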